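# THE COST OF BOUNDING SYSTEMS ONE AT A TIME IN PROBABLY APPROXIMATELY CORRECT SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Envelope Procedure of Ma and Henderson obtains a probably approximately correct (PAC) selection from confidence limits built for one system at a time. We ask what this way of reasoning costs once the limits and the sampling rule are chosen as well as possible. Consider $k$ normal systems with common known variance $\sigma^2$, a fixed tolerance $\delta$ and a fixed confidence level. Let $V$ be the expected length of the corresponding one-sided sequential probability ratio test. We prove that the best envelope procedure has worst-case expected sample size $kV+\Theta(k^{2/3}(\log k)^{1/3})$, whereas the optimum over all PAC procedures is $kV-2\sigma^2\delta^{-2}\log k+O(\log\log k)$. The latter is attained by a new fully sequential procedure, the Reserve Procedure, which can select a system without certifying its mean.

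## 1 INTRODUCTION

A ranking and selection (R&S) procedure uses simulation output to choose among $k$ systems. It provides a probably approximately correct (PAC) guarantee if, for every configuration of means, it chooses a system within $\delta$ of the best with probability at least $1-\alpha$. The Envelope Procedure (EP) of Ma and Henderson (2017) surrounds each system with its own confidence limits, and stops when the lower limit of one system is within $\delta$ of the upper limits of all the others. Since the argument treats systems separately, it is valid under any sampling rule. Ma and Henderson observe that the EP is conservative, and suggest looking for tighter envelopes and better sampling rules. How far can such improvements go, and what remains out of their reach?

The EP needs order $k\log k$ samples when the means are equal; see Ma (2018) for a study of its sample complexity. The optimal order is $k$ (Even-Dar, Mannor, and Mansour 2002, Mannor and Tsitsiklis 2004, Zhong and Hong 2022). The sharpest worst-case result we know is that of Hassidim, Kupfer, and Singer (2020). For sub-Gaussian outputs they approach $2\sigma^2\delta^{-2}k\log(1/\alpha)$ samples when $k$ is large and $\alpha$ is small, and they give a matching lower bound for elimination procedures. A leading term cannot answer our question, because envelope procedures turn out to lose nothing at that order.

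Finer results exist in other settings. For fixed $k$ and $\alpha\to0$, the characterization of Degenne and Koolen (2019) gives $2\sigma^2\delta^{-2}(k+2\sqrt{k-1})\log(1/\alpha)$ samples at equal means. This suggests a positive correction of order $\sqrt k$. For the continuous-time slippage problem with means known up to a permutation, Simchi, Kochman, and Sabag (2026) prove that following the leader is exactly optimal.

In this paper we fix $\alpha$ and study the term that follows the leading one. For envelope procedures it is positive and of order $k^{2/3}(\log k)^{1/3}$. For unrestricted procedures it is logarithmic and *negative*, and we find its constant. Thus selection with entirely unknown means is slightly cheaper than $k$ one-sided tests against a known standard.

We use several earlier ideas. The reduction of an index rule to independent boundary-crossing times is due to Li, Fan, and Hong (2023, 2025). Linear confidence boundaries are classical (Robbins 1970). Unequal error probabilities for upper and lower limits appear in Simchowitz, Jamieson, and Recht (2017), and random subsets of geometrically growing size appear in Katz-Samuels and Jamieson (2020).

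In § 2 we state the results and collect facts about a single system. We introduce the Reserve Procedure in § 3.1, prove its validity in § 3.2, bound its sample size in § 3.3 and give a matching lower bound in § 3.4. Envelope procedures are treated in § 4, and § 5 concludes.

## 2 PROBLEM FORMULATION

### 2.1 Procedures and Main Results

The samples $X_{ij}$ are independent and normal, with unknown means $\mu_1\le\dots\le\mu_k$ and a common known variance. The ordering is unknown to the procedure. We rescale so that the variance is 1, and fix $\delta>0$ and $0<\alpha\le\Phi(-\delta/2)$. Let $\bar X_i(n)$ be the mean of the first $n$ samples from System $i$.

A procedure, possibly randomized, takes $n_i$ samples from System $i$ and selects a system $I^*$. Its sample size is $S=\sum_i n_i$. It is PAC if $\mathbb P(\mu_{I^*}\ge\mu_k-\delta)\ge1-\alpha$ for every configuration.

An *envelope procedure* uses limits $\mathrm{UCL}_i(n)$ and $\mathrm{LCL}_i(n)$. These are arbitrary extended-real functions of the first $n$ samples from System $i$, the same functions for all $i$, and they may depend on $k$. For some $a,a'$ with $(1-a)(1-a')^{k-1}\ge1-\alpha$, and for every value of $\mu_i$, they satisfy

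$$\mathbb P(\exists n:\mathrm{UCL}_i(n)<\mu_i)\le a,\qquad \mathbb P(\exists n:\mathrm{LCL}_i(n)>\mu_i)\le a'.$$

The sampling rule is arbitrary, but the procedure may stop only when

$$\mathrm{LCL}_{I^*}(n_{I^*})\ge\max_{j\ne I^*}\mathrm{UCL}_j(n_j)-\delta. \tag{1}$$

Such a procedure is PAC, since it can err only if the upper limit of System $k$ or the lower limit of another system fails. The EP has $a=a'$ and limits $\bar X_i(n)\pm\eta/\sqrt n$, up to a maximum sample size.

Let $M(k)$ be the infimum of $\sup_\mu\mathbb E S$ over all PAC procedures, and let $M_{\rm env}(k)$ be the infimum over envelope procedures. For a random walk $W_n$ with standard normal increments, define

$$\tau(\nu)=\inf\{n\ge1:W_n+b\le\nu n\}.$$

Choose $b>0$ so that $\mathbb P(\tau(-\delta/2)<\infty)=\alpha$, which our restriction on $\alpha$ makes possible. Set $V=\mathbb E\tau(\delta/2)>1$. This is the expected time that the level-$\alpha$ one-sided sequential probability ratio test takes to reject the mean $\delta$ when the true mean is 0.

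**Theorem 1** As $k\to\infty$, $\;M(k)=kV-2\delta^{-2}\log k+O(\log\log k)$.

**Theorem 2** As $k\to\infty$, $\;M_{\rm env}(k)=kV+\Theta\big(k^{2/3}(\log k)^{1/3}\big)$, and the second term is positive.

Below, $k$ is sufficiently large and all estimates are uniform over configurations. The positive constants $c,C$ depend only on $\alpha,\delta$ and may change from line to line. We ignore ties that have probability zero.

### 2.2 A Single System

The *index* of System $i$ is $U_i(n)=\bar X_i(n)+b/n$. Let $\tau_i(\nu)$ be $\tau(\nu)$ for the walk $W_i(n)=n(\bar X_i(n)-\mu_i)$. The index first falls to $u$ or below at time $\tau_i(u-\mu_i)$. Chernoff's bound gives

$$\mathbb P(\tau(\nu)>n)\le e^{\nu b-\nu^2n/2},\qquad\nu>0. \tag{2}$$

Write $f(\nu)=\mathbb E\tau(\nu)$, $v(\nu)=\operatorname{Var}\tau(\nu)$ and $q(u)=\mathbb P(\tau(u-\delta)<\infty)$. Then $q$ is the distribution function of the smallest index ever attained by a system with mean $\delta$. Also $f(\delta/2)=V$ and $q(\delta/2)=\alpha$.

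**Lemma 1** The functions $f,v$ are smooth on $(0,\infty)$, with $f'<0$ and $v>0$. The function $q$ is smooth on $(-\infty,\delta)$, with $q'>0$.

*Proof.* View $\tau$ as the passage time over $b$ of a walk $\xi_n$ with drift $\nu$. Under a drift $\nu_0>0$, both $\tau$ and $\xi_\tau$ have a finite exponential moment, by (2). Wald's likelihood ratio identity gives

$$\mathbb E_{\pm\nu}[\tau^j;\tau<\infty]=\mathbb E_{\nu_0}\big[\tau^j e^{(\pm\nu-\nu_0)\xi_\tau-(\nu^2-\nu_0^2)\tau/2}\big],$$

which is smooth for $\nu$ near $\nu_0$. Since $\tau$ is not constant, $v>0$.

Next, $f(\nu)-f(\nu+y)\ge\mathbb P(\nu<W_1+b\le\nu+y)$, so $f'<0$. Finally, the smallest index lies in $(u,u+y]$ if the first index does and all partial sums of $X_{ij}-u-y$, $j\ge2$, are positive. For $u<\delta$ this event has probability of order $y$ as $y\downarrow0$, so $q'>0$. □

Now let $\mathbb P_x$ refer to one system with mean $x$, and let $L^x_n=\exp(xn\bar X(n)-nx^2/2)$. Define

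$$g_x(z)=\inf_T\{\mathbb E_0T+z\,\mathbb P_x(T<\infty)\}=\inf_T\mathbb E_0[T+zL^x_T],$$

where $T\ge0$ ranges over randomized stopping times with $\mathbb E_0T<\infty$. We will use the bound of Lorden (1970): a walk with increments $\xi$ of positive mean has expected overshoot at most $\mathbb E(\xi^+)^2/\mathbb E\xi$ over any nonnegative level.

**Lemma 2** We have $g_\delta(z)\le2\delta^{-2}\log(1+z)+C$. Moreover, there is $\lambda>0$ such that $g_\delta(\lambda)=V+\lambda\alpha<\lambda$, and $g_{\delta-\varepsilon}(\lambda)\ge g_\delta(\lambda)+c\varepsilon$ for all small $\varepsilon\ge0$.

*Proof.* Stopping when $zL^x_n\le1$, and applying Wald's identity and Lorden's bound, gives the first claim and its analogue for each $x>0$.

By optimal stopping theory (Chow, Robbins, and Siegmund 1971), $g_x(z)=\min\{z,1+\mathbb E_0g_x(zL^x_1)\}$, and it is optimal to stop when $g_x(zL^x_n)=zL^x_n$ first holds. Since $g_x$ is concave, $z-1-\mathbb E_0g_x(zL_1^x)$ is convex. It tends to $-1$ at 0 and to infinity at infinity. The stopping region is therefore an interval $(0,z_x]$.

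Take $\lambda=z_\delta e^{\delta b}>z_\delta$. The optimal rule for $g_\delta(\lambda)$ is then $\tau(\delta/2)$, so $g_\delta(\lambda)=V+\lambda\alpha<\lambda$.

Let $x=\delta-\varepsilon$ and let $T$ be optimal for $g_x(\lambda)$. If $T=0$, then $g_x(\lambda)=\lambda$ and the last claim holds. Otherwise $T\ge1$ and $\bar X(T)\le x/2$, so $L^\delta_T\le e^{-\varepsilon\delta/2}L^x_T$. Since $\mathbb E_0T\le\lambda$, Jensen's inequality and Wald's identity give $\mathbb E_0L^x_T\ge e^{-\delta^2\lambda/2}$. Using $T$ in the problem for $\delta$ yields

$$g_x(\lambda)-g_\delta(\lambda)\ge\lambda(1-e^{-\varepsilon\delta/2})e^{-\delta^2\lambda/2}\ge c\varepsilon.\qquad\square$$

## 3 THE RESERVE PROCEDURE

This section proves Theorem 1. Propositions 1 and 2 give the upper bound, and Proposition 3 gives the lower bound.

### 3.1 The Procedure

**Reserve Procedure (RP)**

1. **Setup.** Let
$$N=\Big\lceil\frac{256\log k}{\delta^2}\Big\rceil,\quad h=\frac{\log k-5\log\log k}{\delta},\quad w=\lfloor\sqrt k\rfloor,\quad B_0=\Big\lceil kV-\frac{2h}\delta+\log\log k\Big\rceil.$$
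Draw $B$ uniformly from $\{B_0-w,\dots,B_0+w\}$.
2. **Initialization.** Sample each system once. All systems are active and the reserve is empty.
3. **Stopping Rule.** If at least $B$ samples have been taken, stop and select the reserve, or an arbitrary system if the reserve is empty.
4. **Visit.** Let $i$ be the active system with the largest index. Call that index $\theta$, the *level* of the visit. Repeat the following.
   - If $n_i=N$, go to Step 5. Otherwise sample System $i$ once.
   - If $U_i(n_i)<\theta$, go to Step 3.
   - If the reserve is empty and $\bar X_i(n_i)-h/n_i\ge\theta$, deactivate System $i$, make it the reserve and go to Step 3.
5. **Playoff.** Bring the reserve, if there is one, up to $N$ samples. Select whichever of it and System $i$ has the larger sample mean.

To see the idea, suppose that $\mu_k=\delta$ and the other means are just below 0. About $kV$ samples push the level down to $\delta/2$, and the index of System $k$ falls that far with probability $\alpha$. The budget thus locates the right level without estimating any one mean. The final level fluctuates by order $k^{-1/2}$, but the effect on the error probability cancels to first order.

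The reserve has two purposes. When the means are equal, it is a lucky system that would take about $2h/\delta$ further samples to screen out, and selecting it saves those samples. When good systems use more than their share of the budget, the level stays too high. We show that this loss is outweighed by the chance that one of those systems becomes the reserve.

Levels decrease from one visit to the next. After initialization, a system is sampled in a visit only while its smallest index so far equals the level. Hence, before any playoff,

$$\text{if all levels so far exceed }u,\text{ then }n_i\le\tau_i(u-\mu_i)\wedge N\text{ for all }i. \tag{3}$$

### 3.2 Probabilistic Guarantee

**Proposition 1** For all sufficiently large $k$, the RP is PAC.

Translate the means so that $\mu_k=\delta$. Call System $i$ *good* if $\mu_i\ge0$ and *bad* otherwise. Let $U^*=\min_nU_k(n)$. Almost surely $U^*<\delta$, and the minimum is attained at a finite time $n^*$. We need two lemmas.

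Let $\rho_i$ be the first $n$ with $\bar X_i(n)-h/n\ge\min_{j\le n}U_i(j)$, and let $\pi_i$ be that minimum at time $\rho_i$. This time is finite because $\min_jU_i(j)<\mu_i$. Thus $\pi_i$ is the level at which System $i$ would enter an empty reserve. The variables $\pi_i-\mu_i$ are i.i.d. and have no atoms. Put $p(\nu)=\mathbb P(\pi_i-\mu_i\ge\nu)$.

**Lemma 3** We have $p(\nu)\le e^{-2\nu h}$ for $\nu>0$, and $p(\nu)\ge ch^{-1}e^{-2\nu h}$ for $\nu\in[\delta/4,\delta]$.

*Proof.* If $\pi_i-\mu_i\ge\nu$, then $W_i(n)\ge h+\nu n$ for some $n$. The upper bound follows from Ville's inequality for the martingale $e^{2\nu(W_i(n)-\nu n)}$.

With probability at least $c/h$, the value $y=U_i(1)-\mu_i$ lies in $[\nu,\nu+1/h]$. Given $y$, the walk $\xi_n=W_i(n)+b-yn$ starts from $\xi_1=0$ and has drift $-y$. If it reaches $h+b$ before becoming negative, then $\pi_i-\mu_i=y$.

Under drift $+y$, the walk stays nonnegative forever with probability at least $c$. By Lorden's bound and Markov's inequality, it also overshoots $h+b$ by at most $C$ on a subevent of probability at least $c/2$. There the likelihood ratio of drift $-y$ to drift $+y$, at the crossing time, is at least $e^{-2y(h+b+C)}\ge ce^{-2\nu h}$. □

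Let $m=k-1$, $J=[\delta/4,3\delta/4]$ and $Y(u)=\sum_{i<k}\tau_i(u)$. Let $\mathcal F$ be generated by the full sample sequences of Systems $1,\dots,k-1$. For integer $t$ define

$$Q(t)=\mathbb P\big(U^*\in J,\ Y(U^*)\ge t+B-B_0\mid\mathcal F\big).$$

Set $t_0=\lceil mV\rceil$, $\gamma=\alpha-q(\delta/4)>0$ and $\kappa=q'(\delta/2)/|f'(\delta/2)|>0$.

**Lemma 4** We have $\mathbb EQ(t_0)=\gamma+O(1/k)$. Moreover, on an event $\Omega\in\mathcal F$ of probability $1-O(1/k)$:

- (a) $|Y(u)-mf(u)|\le N^2\sqrt k$ for all $u\in J$, and $Q(t_0)\ge\gamma/2$;
- (b) for every $t$, the set $\{u\in J:|Y(u)-t|\le2w\}$ has length at most $Cw/k$;
- (c) $Q(t-1)-Q(t)$ is at most $C/k$ for every $t$, and equals $\kappa k^{-1}(1+O(k^{-1/6}))$ when $|t-t_0|\le2N$.

*Proof.* We use the nonuniform Berry–Esseen theorem (Nagaev 1965). It says that the distribution function of a standardized sum of $m$ i.i.d. variables differs from $\Phi(z)$ by at most an absolute constant times $\beta_3m^{-1/2}(1+|z|)^{-3}$, where $\beta_3$ is the standardized third absolute moment.

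Let $t=mV+j$ with $|j|\le w+1$, and define $u_t$ by $mf(u_t)=t$. For $u=u_t+y/\sqrt m\in J$, Lemma 1 gives

$$\frac{mf(u)-t}{\sqrt{mv(u)}}=-sy+O(y^2/\sqrt m),\qquad s=\frac{|f'(u_t)|}{\sqrt{v(u_t)}}.$$

The left side has the sign of $-y$ and absolute value at least $c|y|$. Third moments are bounded on $J$ by (2). Therefore

$$\mathbb P(Y(u)\ge t)=\Phi(-sy)+O\big(m^{-1/2}(1+|y|)^{-3}\big).$$

Also $q'(u)=q'(u_t)+O(|y|/\sqrt m)$ and $du=dy/\sqrt m$. The function $\Phi(-sy)-\mathbf 1\{y<0\}$ is odd and has Gaussian tails, so

$$\int_J\mathbb P(Y(u)\ge t)\,q'(u)\,du=q(u_t)-q(\delta/4)+O(1/k)=\gamma-\kappa j/m+O(1/k).$$

Averaging over $t=t_0-w,\dots,t_0+w$ proves the first claim.

By (2), truncating each $\tau_i$ at $N$ leaves $Y$ unchanged on $J$ with probability $1-O(1/k)$, and changes its mean by $O(1)$. Take a grid of mesh $1/k$ in $J$. Hoeffding's inequality bounds all deviations of the truncated sum on the grid by $N^2\sqrt k/2$, with probability $1-O(1/k)$.

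Between grid points at most $2k^{-2/5}$ apart, each truncated summand decreases by an amount in $[0,N]$ with mean $O(k^{-2/5})$. The total decrease therefore has variance $O(Nk^{3/5})$. Apply Bernstein's inequality to all such pairs, and interpolate using the monotonicity of $Y$. With probability $1-O(1/k)$ we obtain the first bound in (a), together with

$$Y(u)-Y(u')=m\big(f(u)-f(u')\big)+O(k^{1/3})\quad\text{for }u,u'\in J,\ |u-u'|\le k^{-2/5}. \tag{4}$$

The first bound in (a) implies $Q(t_0)=\gamma+o(1)$. By (4), $Y$ drops by more than $4w$ over any subinterval of $J$ of length $Cw/k$, which proves (b). Finally,

$$Q(t-1)-Q(t)=\frac1{2w+1}\int_J\mathbf 1\{|Y(u)-t+1|\le w\}\,q'(u)\,du,$$

and this is at most $C/k$ by (b). If $|t-t_0|\le2N$, then (a) places the set in the integral within $O(N^2/\sqrt k)$ of $\delta/2$. By (4), its length is $(2w+O(k^{1/3}))/(m|f'(\delta/2)|)$. This proves (c). □

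*Proof of Proposition 1.* The proof has four parts.

**How an error can occur.** With probability at least $1-2/k$, we have $|\bar X_i(N)-\mu_i|\le\delta/8$ for all $i$. On this event a playoff selects a good system whenever a participant has sample mean at least $\delta/8$. That is the case if System $k$ participates. It is also the case if the level $\theta$ is at least $\delta/4$, because the visited system has $\bar X_i(N)\ge\theta-b/N$.

Suppose that, on this event, $U^*\ge\delta/4$ and the selection is bad. System $k$ cannot have been the reserve, since it would then be selected or enter a playoff. So it stays active, and every level is at least $U^*$. Hence there is no playoff, and the RP stops in Step 3. In fact every level exceeds $U^*$, because a visit to System $k$ at level $U^*$ could not end with a lower index. Thus (3) applies with $u=U^*$.

**The reserve is rarely empty.** By continuity, choose $\bar\theta$ with

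$$\sum_{i<k}\mathbb E[\tau_i(\bar\theta-\mu_i)\wedge N]=mV-m/h. \tag{5}$$

By Hoeffding's inequality, $N+\sum_{i<k}\tau_i(\bar\theta-\mu_i)\wedge N<B_0-w$ with probability $1-O(1/k)$. In that case (3) shows that stopping in Step 3 requires a visit at a level at most $\bar\theta$. If the reserve is then empty, $\pi_i\le\bar\theta$ for every $i$.

Choose $C$ with $f(\delta/2+C/h)\le V-2/h$. By (5), at least $m/(hN)$ systems have $\bar\theta-\mu_i\le\delta/2+C/h$. By Lemma 3, each of them has $\pi_i>\bar\theta$ with probability at least $c(\log k)^4/k$. The probability that none does is at most $e^{-c(\log k)^2}$.

Let $R=\arg\max_{i<k}\pi_i$ and $A=\{\mu_R<0\}$. A reserve other than System $k$ must be System $R$, because levels decrease. We have shown that

$$\mathbb P(\text{bad selection})\le q(\delta/4)+\mathbb P(E)+O(1/k), \tag{6}$$

where $E$ is the event that $A$ holds, $\delta/4\le U^*<\pi_R$, and

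$$B\le (n^*\wedge N)+\rho_R+\sum_{i<k,\ i\ne R}\tau_i(U^*-\mu_i)\wedge N. \tag{7}$$

**Comparison with equal means.** A bad system has $\tau_i(u-\mu_i)\le\tau_i(u)$. The extra sampling of good systems is bounded by

$$D=\sup_{u\in J}\sum_{i<k,\ \mu_i\ge0}\big[\tau_i(u-\mu_i)\wedge N-\tau_i(u)\wedge N\big].$$

To measure the saving from the reserve, put $u_1=\delta/2+1/h$ and

$$Z=\inf\{j\ge1:W_R(\rho_R+j)-W_R(\rho_R)+h\le u_1j\}.$$

The identity of $R$ is determined by the walks stopped at the times $\rho_i$. By the strong Markov property, $Z$ is independent of $A$. Wald's identity gives $\mathbb EZ\ge h/u_1\ge2h/\delta-C$. Using (2) with $h$ in place of $b$ gives $\mathbb P(Z>N)=O(1/k)$ and $\mathbb EZ^2=O(N^2)$. We intersect $\Omega$ with $\{Z\le N\}$.

On $E$, for $u\le U^*$, we have $\tau_R(u)>\rho_R$ and $W_R(\rho_R)\ge h+u\rho_R$. If also $u\le u_1$, it follows that $\tau_R(u)\ge\rho_R+Z$. On $E\cap\Omega$, inequality (7) now leaves three cases.

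- If $U^*>3\delta/4$, then $B\le N+Y(3\delta/4)+D$. Lemma 4(a) forces $D\ge ck$, which has probability at most $C\,\mathbb ED/k$.
- If $u_1<U^*\le3\delta/4$, then $B\le N+Y(U^*)+D$. Lemma 4(a) forces $D\ge N\ge Z$.
- If $U^*\le u_1$, then $B\le(n^*\wedge N)+Y(U^*)-Z+D$.

In the last two cases, $U^*\in J$ and

$$Y(U^*)\ge B+Z-3D-(n^*\wedge N).$$

We next remove the final term. The density of $U_k(n)$ on $J$ is at most $\sqrt n\,e^{-n\delta^2/32}$. Given $\mathcal F$, and on $\Omega$, removing the term changes the probability by at most

$$\sum_{n\ge1}\mathbb P\big(U_k(n)\in J,\ 0<B+Z-3D-Y(U_k(n))\le n\wedge N\mid\mathcal F\big)
\le\sum_{n\ge1}\sqrt n\,e^{-n\delta^2/32}\,\frac{Cw}k\,\frac n{2w+1}\le\frac Ck.$$

Here we used Lemma 4(b) and the uniform distribution of $B$. Consequently

$$\mathbb P(E)\le\mathbb E[Q(B_0+Z-3D);A\cap\Omega]+C(1+\mathbb ED)/k.$$

By Lemma 4(c), on $\Omega$,

$$Q(B_0+Z-3D)\le Q(t_0)-\kappa(B_0+Z-t_0)/k+C(1+D)/k.$$

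Lemma 4 also gives $\mathbb E[Q(t_0);A\cap\Omega]\le\gamma-\frac\gamma2\mathbb P(A^c)+C/k$. Independence of $Z$ and $A$, with the Cauchy–Schwarz inequality on $\Omega^c$, gives

$$\mathbb E[B_0+Z-t_0;A\cap\Omega]\ge\mathbb P(A)\log\log k-C.$$

Substituting in (6), we obtain

$$\mathbb P(\text{bad selection})\le\alpha-\frac\gamma2\mathbb P(A^c)-\frac{\kappa\log\log k}k\mathbb P(A)+\frac{C(1+\mathbb ED)}k. \tag{8}$$

**Good systems repay their extra samples.** Fix $\omega\in(0,\delta/8]$, to be chosen below. Among Systems $1,\dots,k-1$, let $m_1$ have means in $[0,\omega]$ and let $m_2$ have means above $\omega$. The second group contributes at most $Nm_2$ to $D$.

Cover $J$ by at most $C/\omega$ intervals $[u,u+\omega]$ with $u\in J$. On each interval, the first group contributes at most the sum of $\tau_i(u-\omega)-\tau_i(u+\omega)$ over its members. This sum has mean at most $C\omega m_1$ and variance at most $Cm_1$. The expected largest deviation among the sums is at most the square root of the sum of their variances. Hence, with constants independent of $\omega$,

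$$\mathbb ED\le Nm_2+C\omega m_1+C\sqrt{m_1/\omega}\le Nm_2+C\omega m_1+C/\omega^2. \tag{9}$$

For large $k$, Lemma 3 gives $p(\delta/2-\omega/2)\ge N^3/k$. Suppose first that $m_2\ge k/N^2$. Comparing the $\pi_i$ with $\delta/2+\omega/2$ shows that

$$\mathbb P(A)\le ke^{-(\delta+\omega)h}+e^{-N}=o(1).$$

Since $E\subseteq A$ and $q(\delta/4)<\alpha$, the proposition follows from (6) in this case.

Otherwise $y=(m_1+N^2m_2)/k\le2$. Choose $\theta^*$ with $p(\theta^*)=1/k$. By Lemma 3, $\theta^*\le(\log k)/(2h)\le\delta/2+\omega/2$. The probability that no bad system has $\pi_i\ge\theta^*$ is at least $1/e$. For the good systems with $i<k$, the probabilities $\mathbb P(\pi_i\ge\theta^*)$ sum to at least $y$. By independence,

$$\mathbb P(A^c)\ge e^{-1}(1-e^{-y})\ge y/10.$$

By (9), the last term of (8) is at most $C(\omega+1/N)y+C/(\omega^2k)$. Choose $\omega$, depending only on $\alpha,\delta$, so small that this is at most $\frac\gamma4\mathbb P(A^c)+O(1/k)$ for large $k$. Then

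$$\mathbb P(\text{bad selection})\le\alpha-\min\Big\{\frac\gamma4,\frac{\kappa\log\log k}k\Big\}+O(1/k)<\alpha.\qquad\square$$

### 3.3 Expected Sample Size

**Proposition 2** For every configuration, the RP satisfies $\mathbb ES\le B_0+C=kV-2\delta^{-2}\log k+O(\log\log k)$.

*Proof.* Consider the run with an infinite budget. It ends in a playoff, is independent of $B$, and contains the actual run as an initial segment. The excess of $S$ over $B$ comes from finishing one visit and possibly the playoff. The playoff contributes only if it begins within $N$ samples of $B$, so its expected contribution is $O(N^2/w)=o(1)$.

Call a visit to System $i$ *slow* if $\theta-\mu_i\le\delta/32$. A driftless normal walk stays positive for $N$ steps with probability $4^{-N}\binom{2N}N\ge1/(2\sqrt N)$, by Sparre Andersen's formula. A change of drift and the Cauchy–Schwarz inequality show that, with drift at least $-\delta/32$, this probability is at least

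$$p_0=\frac{e^{-N\delta^2/1024}}{4N}\ge\frac{ck^{-1/4}}N.$$

Each slow visit therefore fills the reserve or starts the playoff with conditional probability at least $p_0$. At most two visits end in these ways, so the expected number of slow visits is at most $2/p_0$. Each covers at most $N$ values of $B$ and adds at most $N$ samples. Their expected contribution is $O(N^2/(p_0w))=o(1)$.

Any other visit lasts more than $n$ samples with conditional probability at most $e^{-n\delta^2/2048}$. For each $r\ge1$, at most one visit starts after exactly $B-r$ samples. These visits contribute at most $\sum_{r\ge1}\sum_{n\ge r}e^{-n\delta^2/2048}\le C$. □

### 3.4 A Lower Bound for All Procedures

We raise one mean at a time, as in Mannor and Tsitsiklis (2004), and keep track of the saving on the selected system.

**Proposition 3** When all means are 0, every PAC procedure has $\mathbb ES\ge kV-2\delta^{-2}\log k-C$.

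*Proof.* Assume that $\mathbb ES<\infty$. Let $\Lambda_i^x$ be the likelihood ratio $L^x$ of System $i$ at termination, and let $\Lambda_i=\Lambda_i^\delta$. If its mean is raised to $x>\delta$, System $i$ is the only acceptable selection. Thus $\mathbb E[\Lambda^x_i;I^*\ne i]\le\alpha$, and Fatou's lemma extends this to $x=\delta$.

Regard the other systems as randomization, and define a stopping time for System $i$ as follows. Run the procedure. If $I^*\ne i$, stop. Otherwise continue with the optimal rule for $g_\delta(\lambda\Lambda_i)$. By Lemma 2,

$$V+\lambda\alpha\le\mathbb En_i+\lambda\alpha+\mathbb E[g_\delta(\lambda\Lambda_i);I^*=i].$$

Summing over $i$ gives $\mathbb ES\ge kV-\mathbb Eg_\delta(\lambda\Lambda_{I^*})$. Since $\mathbb E\Lambda_{I^*}\le\sum_i\mathbb E\Lambda_i\le k$, Lemma 2 and Jensen's inequality bound the last expectation by $2\delta^{-2}\log(1+\lambda k)+C$. □

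## 4 THE BEST ENVELOPE PROCEDURE

This section proves Theorem 2. Throughout it, $\varepsilon=(\log k/k)^{1/3}$, so that

$$k\varepsilon=\varepsilon^{-2}\log k=k^{2/3}(\log k)^{1/3}.$$

This choice balances two costs. A lower limit that falls short of the mean by $\varepsilon$ requires order $k\varepsilon$ extra samples from the competitors. Bringing the limit that close requires order $\varepsilon^{-2}\log k$ samples from the selected system.

### 4.1 The Procedure

Let $r(n)=\sqrt{8(\log k)/n}$. For $n\le k$ define

$$\mathrm{LCL}_i(n)=\bar X_i(n)-r(n),\qquad\mathrm{UCL}_i(n)=\bar X_i(n)+\min\Big\{r(n),\ \frac bn+\frac\delta2+\varepsilon\Big\},$$

and use the limits $-\infty$ and $+\infty$ for $n>k$. We may take $a'=k^{-3}$ and $a=q(\delta/2-\varepsilon)+k^{-3}$. By Lemma 1, $a+ka'\le\alpha$ for large $k$, so these limits are admissible.

1. **Setup.** Let $\bar s$ be the largest integer with $3\cdot2^{\bar s}\varepsilon\le\delta/4$. For $0\le s\le\bar s$, let $N_s=\lceil8k\varepsilon/4^s\rceil$. With $N$ as in § 3.1, we have $N\le N_s\le k$ and $r(N_s)\le2^s\varepsilon$.
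2. **Screening.** Sample each system once. Make visits as in the RP, without a reserve or playoff. When a system reaches $N$ samples, end its visit and deactivate it. Continue until a visit ends with at least $kV+Kk\varepsilon$ samples taken, where $K$ is a constant.
3. **Search.** Repeat the following round until (1) holds for the system with the largest lower limit. For each $s\le\bar s$, draw $\lceil2^{3s/2}\rceil$ systems uniformly with replacement, and bring each up to at least $N_s$ samples. If $k$ rounds fail, bring every system up to at least $N$ samples.
4. **Termination.** Select the system with the largest lower limit.

A system with at least $N$ samples has $\mathrm{UCL}-\mathrm{LCL}\le2r(N)<\delta$, so it cannot obstruct (1). In particular, (1) holds at termination. Also $S\le k^2$.

**Proposition 4** For a suitable $K=K(\alpha,\delta)$, this procedure has $\mathbb ES\le kV+Ck\varepsilon$ for every configuration.

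*Proof.* Choose $\bar\theta$ with

$$\sum_{i\le k}\mathbb E[\tau_i(\bar\theta-\mu_i)\wedge N]=kV+(K-1)k\varepsilon.$$

Let $G$ be the event that all active systems have index at most $\bar\theta$ after screening, and that $|\bar X_i(n)-\mu_i|\le r(n)$ for all $i$ and $n\le k$. By (3), Hoeffding's inequality and the normal tail bound, $\mathbb P(G^c)=O(k^{-2})$. So $G^c$ contributes $O(1)$ to $\mathbb ES$.

Put $x_i=\mu_i-\bar\theta+\delta/2$, and let $\phi_s$ be the fraction of systems with $x_i\ge3\cdot2^s\varepsilon$. By Lemma 1, $f(\delta/2-x)\le V+Cx^+$ for $x\le\delta/4$. Therefore

$$(K-1)\varepsilon\le C\varepsilon\Big(1+\sum_{s<\bar s}2^s\phi_s\Big)+N\phi_{\bar s}.$$

If $\phi_s<2^{-3s/2}$ for every $s$, the right side is at most $C\varepsilon+O(N\varepsilon^{3/2})$. This is impossible for a large enough constant $K$. So $\phi_s\ge2^{-3s/2}$ for some $s$.

Each round, at that scale, draws a system with $x_i\ge3\cdot2^s\varepsilon$ with probability at least $1-1/e$, independently of the outputs and of other rounds. On $G$, this system then has

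$$\mathrm{LCL}_i\ge\mu_i-2r(N_s)\ge\bar\theta-\delta/2+\varepsilon.$$

Every system with fewer than $N$ samples is untouched since screening, and has $\mathrm{UCL}_j\le\bar\theta+\delta/2+\varepsilon$. Hence (1) holds.

The expected number of rounds on $G$ is thus bounded, and $k$ failures have probability at most $e^{-k}$. A round costs at most $\sum_s\lceil2^{3s/2}\rceil N_s=O(k\varepsilon)$ samples. Screening costs at most $kV+Kk\varepsilon+N$. □

### 4.2 A Lower Bound for Every Envelope

**Proposition 5** When all means are 0, every envelope procedure has $\mathbb ES\ge kV+ck\varepsilon$. This holds even if its sampling rule can see all future samples.

*Proof.* For $x\in\{\delta,\delta-\varepsilon\}$, let $T_j(x)$ be the first $n$ at which either $\mathrm{UCL}_j(n)\le x$ or the likelihood ratio $L^x_n$ of System $j$ is at most $1/k$.

Under mean $x$, the first condition is ever met with probability at most $a$. To see this, apply the coverage requirement at means $x'\downarrow x$ over finite horizons. The second condition is ever met with probability at most $1/k$, by Ville's inequality. With $V_a=V+\lambda(\alpha-a)$, Lemma 2 gives

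$$\mathbb ET_j(x)\ge V_a+c(\delta-x)-\lambda/k.$$

Markov's inequality for $\sqrt{L^x_n}$ gives $\mathbb P(T_j(x)>n)\le\sqrt k\,e^{-x^2n/8}$, so truncation at $N$ changes the mean by $O(1/k)$. By Hoeffding's inequality, with probability $1-O(1/k)$, for both values of $x$,

$$\sum_jT_j(x)\wedge N\ge kV_a+ck(\delta-x)-k^{3/5}.$$

If $\mathrm{LCL}_{I^*}\le x-\delta$ at termination, then (1) forces $n_j\ge T_j(x)$ for all $j\ne I^*$. On the preceding event this implies

$$S\ge n_{I^*}+kV_a+ck(\delta-x)-2k^{3/5}. \tag{10}$$

Let $A_1$ be the event that no lower limit ever exceeds 0. Then $\mathbb P(A_1)\ge1-\beta$, where $\beta=1-(1-a')^k$. Let $A_2$ be the event that no system has a lower limit above $-\varepsilon$ within its first $\ell=\lfloor k\varepsilon/50\rfloor$ samples.

On $A_1$ we can use (10) with $x=\delta$. On $A_1\cap A_2$, either $n_{I^*}>\ell$ or we can use (10) with $x=\delta-\varepsilon$. Hence

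$$\mathbb ES\ge(1-\beta)kV_a+ck\varepsilon\,\mathbb P(A_1\cap A_2)-O(k^{3/5}).$$

The requirement $(1-a)(1-a')^{k-1}\ge1-\alpha$ gives $a'=O(1/k)$ and $(1-\beta)(\alpha-a)\ge(1-\alpha)(\beta-a')$. Therefore

$$\mathbb ES-kV\ge k\beta\big[\lambda(1-\alpha)-V\big]+ck\varepsilon\,\mathbb P(A_1\cap A_2)-O(k^{3/5}). \tag{11}$$

The bracket is positive by Lemma 2. If $\beta\ge\varepsilon$, the proof is complete.

Otherwise $a'\le2\varepsilon/k\le k^{-1.3}$. Let $H$ be the event that a given system has a lower limit above $-\varepsilon$ within $\ell$ samples. Then $\mathbb P_{-\varepsilon}(H)\le a'$. Hölder's inequality, with exponent 10 on the likelihood ratio, gives

$$\mathbb P_0(H)\le(a')^{0.9}e^{4.5\varepsilon^2\ell}\le k^{-1.17+0.09}.$$

Thus $\mathbb P(A_1\cap A_2)\ge1-\varepsilon-k^{-0.08}$, and (11) gives the result. The argument used only that (1) holds at termination, so it allows the sampling rule to depend on future samples. □

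## 5 CONCLUSIONS

With suitably shaped limits and a suitable sampling rule, an envelope procedure attains the minimax cost of $V$ samples per system. Treating systems one at a time still costs $\Theta(k^{2/3}(\log k)^{1/3})$ additional samples, and no choice of envelope or sampling rule avoids this. The Reserve Procedure does avoid it, and comes within $O(\log\log k)$ samples of the optimum over all PAC procedures.

These results are asymptotic and concern the worst-case configuration with a common known variance. The proofs require very large $k$, and we make no claim about performance at practical problem sizes. Open questions include the constant in Theorem 2, whether the remainder in Theorem 1 is bounded, and the extension to unequal or unknown variances.

## REFERENCES

Chow, Y. S., H. Robbins, and D. Siegmund. 1971. *Great Expectations: The Theory of Optimal Stopping*. Houghton Mifflin.

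Degenne, R., and W. M. Koolen. 2019. "Pure exploration with multiple correct answers". In *Advances in Neural Information Processing Systems* 32.

Even-Dar, E., S. Mannor, and Y. Mansour. 2002. "PAC bounds for multi-armed bandit and Markov decision processes". In *International Conference on Computational Learning Theory*, 255–270.

Hassidim, A., R. Kupfer, and Y. Singer. 2020. "An optimal elimination algorithm for learning a best arm". arXiv:2006.11647.

Katz-Samuels, J., and K. Jamieson. 2020. "The true sample complexity of identifying good arms". In *International Conference on Artificial Intelligence and Statistics*. arXiv:1906.06594.

Li, Z., W. Fan, and L. J. Hong. 2023. "The (surprising) sample optimality of greedy procedures for large-scale ranking and selection". arXiv:2303.02951.

Li, Z., W. Fan, and L. J. Hong. 2025. "UCB for large-scale pure exploration: Beyond sub-Gaussianity". arXiv:2511.22273.

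Lorden, G. 1970. "On excess over the boundary". *The Annals of Mathematical Statistics* 41 (2): 520–527.

Ma, S. 2018. *Sequential Ranking and Selection Procedures and Sample Complexity*. Ph.D. thesis, Cornell University.

Ma, S., and S. G. Henderson. 2017. "An efficient fully sequential selection procedure guaranteeing probably approximately correct selection". In *Proceedings of the 2017 Winter Simulation Conference*.

Mannor, S., and J. N. Tsitsiklis. 2004. "The sample complexity of exploration in the multi-armed bandit problem". *Journal of Machine Learning Research* 5: 623–648.

Nagaev, S. V. 1965. "Some limit theorems for large deviations". *Theory of Probability and Its Applications* 10 (2): 214–235.

Robbins, H. 1970. "Statistical methods related to the law of the iterated logarithm". *The Annals of Mathematical Statistics* 41 (5): 1397–1409.

Simchi, T. Y., Y. Kochman, and O. Sabag. 2026. "Yes, follow the leader! On optimal Gaussian scanning". arXiv:2612.45534.

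Simchowitz, M., K. Jamieson, and B. Recht. 2017. "The Simulator: Understanding adaptive sampling in the moderate-confidence regime". arXiv:1702.05186.

Zhong, Y., and L. J. Hong. 2022. "Knockout-tournament procedures for large-scale ranking and selection in parallel computing environments". *Operations Research* 70 (1): 432–453.
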